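\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathbf{Reg}_{\mathsf{CB}}(T)}
\newcommand{\kl}[2]{d_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\alg}{\textsf{SharpCB}}

\title{Exact First-Order Regret for Contextual Bandits:\\
{\Large Tilting, Thresholding, and Bernoulli Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order regret bounds improve as the loss $L^\star$ of the best policy decreases. For contextual bandits with $A$ actions, \citet{fk} obtained regret $40\sqrt{AL^\star R}+600AR$ from any online regression oracle with log loss regret $R$, and left open the problem of finding the best exploration rule. We solve this problem. With the same oracle and assumptions, a new form of inverse gap weighting has regret at most an explicit function
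\[
\Psi_A(V^\star,R)\le 2\sqrt{(A-1)V^\star R}+AR .
\]
Here $V^\star$ is the cumulative Bernoulli variance of the optimal action, which is at most $L^\star$ and can be polynomially smaller. Conversely, for a class of $N$ functions and a long enough horizon, no algorithm improves on $\Psi_A(L^\star,\ln N)$ by more than a factor $1-o(1)$ when $\ln(A+L^\star)=o(\ln N)$. This determines the minimax first-order regret, including its constant, for every ratio of $L^\star$ to $\ln N$. A thresholded exponential weights algorithm attains the same function without realizability.
\end{abstract}

\section{Introduction}

A contextual bandit learner sees a context, picks one of $A$ actions, and observes the loss of that action alone. Its worst-case regret grows as $\sqrt T$ over $T$ rounds. A \emph{first-order} bound replaces $T$ by the cumulative loss $L^\star$ of the best policy.

\citet{open} asked whether contextual bandits admit such bounds, and \citet{myga} showed that they do. \citet{fk} gave the first efficient algorithm, \textsf{FastCB}. Their main theorem turns an online regression oracle with log loss regret $R$ into a learner with expected regret at most
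\begin{equation}\label{eq:old}
40\sqrt{AL^\star R}+600AR
\end{equation}
under realizability. Later work treats large action spaces \citep{yin} and classification oracles \citep{marinov}, and determines rates up to constant or logarithmic factors.

With full information, much more is known: \citet{vovk} found the exact trade-off between the loss of the best expert and the logarithm of the number of experts. To our knowledge there is no counterpart for contextual bandits. The question has a practical side too. \citet[Section 5]{fk} report that \textsf{FastCB} sometimes loses to its worst-case predecessor, suggest that its constants may be responsible, and propose looking for a rule with optimal ones.

\paragraph{Contributions.}
We show that the trade-off for bandit feedback is described by the curve
\begin{equation}\label{eq:curve}
\frac1{e^\eta-1}-\frac1{e^\lambda-1}=A-1 .
\end{equation}
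For $\lambda>0$, let $\eta=\eta(\lambda)\in(0,\lambda)$ solve \eqref{eq:curve}, and for $V,R\ge0$ define
\[
\Psi_A(V,R):=\inf_{\lambda>0}\frac{(\lambda-\eta)V+R}{\eta}.
\]
\begin{enumerate}
\item \emph{A stronger reduction} (Theorem~\ref{thm:main}). Our algorithm, \alg, improves \eqref{eq:old} to $\Psi_A(V^\star,R)\le2\sqrt{(A-1)V^\star R}+AR$. Whereas $L^\star$ sums the optimal mean losses $f_t^\star$, the quantity $V^\star$ sums $f_t^\star(1-f_t^\star)$.
\item \emph{A matching lower bound} (Theorem~\ref{thm:lower}). For a class of size $N$, where one can take $R=\ln N$, every algorithm has worst-case regret at least $\Psi_A\big(L^\star,\ln N-O(\ln(A+L^\star+\ln N))\big)-2$.
\item \emph{The same guarantee without realizability} (Theorem~\ref{thm:agnostic}). Regret $\Psi_A(L^\star,\ln N)$ is achievable against any $N$ policies and adaptive adversarial losses. A high-probability version holds with $\ln(N/\delta)$ in place of $\ln N$. This algorithm enumerates the policies.
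\end{enumerate}

\paragraph{Technical highlights.}
The analysis of \textsf{FastCB} passes through the triangular discrimination and the AM-GM inequality, and both steps lose constants. We keep the KL divergence and \emph{tilt} the oracle's predictions, which turns the treatment of on-policy error into an identity. For the lower bound, the adversary repeatedly \emph{splits the posterior} so that every action buys information at nearly the same price.

\paragraph{On the meaning of optimality.}
The lower bound is proved in the model of \citet{fk}: contexts are chosen adaptively, and $L^\star$ bounds the optimal loss in expectation. It needs a large class and a horizon that is at least a fixed polynomial in $A$, $L^\star$ and $\ln N$. We do not claim that $\Psi_A$ is exact for i.i.d.\ contexts, for short horizons, or for each individual class.

\subsection{Organization}
Section~\ref{sec:main} states the algorithm and the main results, and Section~\ref{sec:overview} explains the analysis. Sections~\ref{sec:examples} and~\ref{sec:related} give examples and related work. Complete proofs are in the appendices.

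\section{An Exactly Optimal First-Order Reduction}\label{sec:main}

There are $A\ge2$ actions. In round $t\in[T]$, the environment chooses a context $x_t$ and a loss vector $\ell_t\in[0,1]^A$, possibly at random and depending on the past. The learner sees $x_t$, draws an action $a_t$, and observes $\ell_t(a_t)$. Let $\cH_t$ consist of the past interaction and $x_t$. Given $\cH_t$, the action $a_t$ is independent of $\ell_t$. The learner knows a class $\cF$ of $[0,1]$-valued functions of a context and an action.

\begin{assumption}[Realizability]\label{ass:real}
Some $f^\star\in\cF$ satisfies $\E[\ell_t(a)\mid\cH_t]=f^\star(x_t,a)$ for all $t$ and $a$.
\end{assumption}

Let $\pi^\star(x)\in\arg\min_af^\star(x,a)$, $f_t^\star:=f^\star(x_t,\pi^\star(x_t))$ and $v(u):=u(1-u)$. Define
\[
L_T:=\sum_{t=1}^T\ell_t(a_t),\qquad L_T^\star:=\sum_{t=1}^T\ell_t(\pi^\star(x_t)),\qquad V_T^\star:=\sum_{t=1}^Tv(f_t^\star),
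\]
and $\Reg:=L_T-L_T^\star$. We always have $\E V_T^\star\le\min\{\E L_T^\star,\,T-\E L_T^\star\}$. For binary losses, $v(f_t^\star)$ is the conditional variance of the optimal action's loss.

\paragraph{Additional notation.}
We write $\kl fy$ for the KL divergence between Bernoulli laws with means $f$ and $y$, and set $0\cdot\infty=0$. Each $\lambda>0$ determines $\eta$ through \eqref{eq:curve}, and also
\begin{equation}\label{eq:params}
\eps:=1-e^{-\eta},\qquad \kappa:=\frac{\eps\lambda}{\eta},\qquad \rho:=1-\frac{\kappa}{e^\lambda-1}.
\end{equation}
Equation \eqref{eq:curve} says that $1/\eps=A+1/(e^\lambda-1)$. Consequently
\begin{equation}\label{eq:ids}
\eps<\frac1A\le\frac12,\qquad 1-A\eps=\frac{\eps}{e^\lambda-1},\qquad A\kappa-\rho=\frac\lambda\eta-1 .
\end{equation}

\subsection{Algorithm and Main Result}

\paragraph{Online regression oracles.}
We use the oracle of \citet{fk}. From the examples seen before round $t$, it produces a prediction $\hat y_t(x,a)\in[0,1]$ for any pair $(x,a)$. It is scored by the log loss $\ell_{\log}(\hat y,y):=-y\ln\hat y-(1-y)\ln(1-\hat y)$.

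\begin{assumption}\label{ass:oracle}
There is a known $R>0$ such that, for every sequence $(x_t,a_t,y_t)_{t\le T}$ with $y_t\in[0,1]$,
\[
\sum_{t=1}^T\ell_{\log}(\hat y_t(x_t,a_t),y_t)\le\inf_{f\in\cF}\sum_{t=1}^T\ell_{\log}(f(x_t,a_t),y_t)+R .
\]
\end{assumption}

\paragraph{The algorithm.}
Given predictions $y\in[0,1]^A$ with $0<\min_ay_a<1$, \emph{tilted inverse gap weighting} sets
\begin{equation}\label{eq:igw}
h_a:=\frac1\eta\ln\big(1+(e^\eta-1)y_a\big),\qquad
p_a:=\frac{\kappa\,v(m)}{\rho\,v(m)+h_a-m}.
\end{equation}
The baseline $m\in(0,1)$ is the unique number that makes $p$ a probability vector. It solves a monotone scalar equation (Lemma~\ref{lem:root}), so bisection finds it at a cost of $O(A)$ per step. If $\min_ay_a\in\{0,1\}$, we let $p$ be uniform on the minimizers of $y$.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} $\lambda>0$ and an online regression oracle.
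\For{$t=1,\dots,T$}
\State Observe $x_t$ and query the oracle for $y=\hat y_t(x_t,\cdot)$.
\State Let $p_t$ be the tilted inverse gap weighting distribution for $y$.
\State Play $a_t\sim p_t$ and pass $(x_t,a_t,\ell_t(a_t))$ to the oracle.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{ass:real} and~\ref{ass:oracle}, Algorithm~\ref{alg:main} satisfies, for every $\lambda>0$,
\begin{equation}\label{eq:linear}
\E[\Reg]\le\Big(\frac\lambda\eta-1\Big)\E[V_T^\star]+\frac R\eta .
\end{equation}
If $\E[V_T^\star]\le V^\star$ for a known $V^\star>0$, the best choice of $\lambda$ gives
\[
\E[\Reg]\le\Psi_A(V^\star,R)\le2\sqrt{(A-1)V^\star R}+AR .
\]
\end{theorem}

The hypothesis $\E[L_T^\star]\le L^\star$ of \citet{fk} allows $V^\star=L^\star$, so Theorem~\ref{thm:main} improves \eqref{eq:old} by a factor of at least $20$ on every instance. The gain can also be polynomial in $T$ (Example~\ref{ex:mixed}). Appendix~\ref{app:ext} removes the need to know $V^\star$, at the cost of a constant factor. The next proposition locates $\Psi_A$ to within $R$.

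\begin{proposition}\label{prop:psi}
For $V,R>0$, the infimum defining $\Psi_A(V,R)$ is attained, and
\[
2\sqrt{(A-1)VR}+(A-1)R\le\Psi_A(V,R)\le2\sqrt{(A-1)VR}+AR .
\]
The choice $\lambda=\sqrt{R/((A-1)V)}$ already gives the upper bound. Also, $\Psi_A(0,R)=R/\ln\frac A{A-1}$.
\end{proposition}

\subsection{A Matching Lower Bound}

\begin{theorem}[Optimality of $\Psi_A$]\label{thm:lower}
Let $A,N\ge2$ and $L>0$, and put $W:=2L+2A\ln N+2$. Suppose that $N\ge100AW^3$ and $T\ge2^{12}A^2W^5\ln N$. There is a class $\cF$ of size $N$ such that every learner has
\[
\sup\E[\Reg]\ge\Psi_A\Big(L,\ \ln\frac N{100AW^3}\Big)-2 .
\]
The supremum is over environments that satisfy Assumption~\ref{ass:real} and have $\E[L_T^\star]\le L$ against this learner.
\end{theorem}

The learner here may know $L$ and $T$ and use unlimited computation. A class of size $N$ has an oracle with $R=\ln N$, namely the aggregating algorithm (\citealp{vovk}; see \citealp[Example 1]{fk}). Moreover, $\Psi_A(L,cR)\ge c\,\Psi_A(L,R)$ for $c\in[0,1]$ by definition. So for these horizons, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the minimax regret over classes of size $N$ is
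\[
(1-o(1))\,\Psi_A(L,\ln N)\qquad\text{whenever }\ln(A+L)=o(\ln N).
\]
It is asymptotic to $2\sqrt{(A-1)L\ln N}$ if $L/(A\ln N)\to\infty$, and to $\ln N/\ln\frac A{A-1}$ if $L/(A\ln N)\to0$.

\section{Overview of Analysis}\label{sec:overview}

The curve \eqref{eq:curve} is easiest to see for exponential weights over a finite policy class, so we start there. We then turn to regression oracles and to the lower bound.

\subsection{Warmup: Soft Thresholding for Finite Policy Classes}\label{sec:warm}

Let $\Pi$ be a set of $N$ maps from contexts to actions, each with initial weight $1$. Let $q_{t,a}$ be the fraction of the current weight that recommends $a$ at $x_t$. Draw $a_t$ from
\[
p_{t,a}\propto\max\{q_{t,a}-\eps,\,0\},
\]
and multiply the weight of each policy that recommended $a_t$ by $\big(1+(e^\lambda-1)/p_{t,a_t}\big)^{-\ell_t(a_t)}$.

\begin{theorem}[Adversarial losses]\label{thm:agnostic}
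Write $L_T(\pi):=\sum_t\ell_t(\pi(x_t))$. In every environment, realizable or not, and for every $\pi\in\Pi$, this algorithm satisfies
\[
\E\exp\big(\eta L_T-\lambda L_T(\pi)\big)\le N .
\]
Hence $\eta L_T\le\lambda L_T(\pi)+\ln(N/\delta)$ with probability at least $1-\delta$. For $N\ge2$ and $L>0$, the best $\lambda$ gives $\E[L_T-L_T(\pi)]\le\Psi_A(L,\ln N)$ whenever $\E L_T(\pi)\le L$.
\end{theorem}

The threshold ensures that any action played is backed by a fraction of the weight larger than $\eps$. An action that barely clears the threshold is played rarely, so a unit loss on it removes almost all of its supporters' weight. On the curve \eqref{eq:curve}, every unit loss removes at least an $\eps$ fraction of the total weight.

\subsection{Regression Oracles: Tilting and Inverse Gap Weighting}

As in \citet{fr} and \citet{fk}, the reduction rests on an inequality for a single round.

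\begin{theorem}[Sharp per-round inequality]\label{thm:round}
Let $\lambda>0$, let $y\in[0,1]^A$, and let $p$ be the tilted inverse gap weighting distribution. For all $f\in[0,1]^A$ and $a^\star\in\arg\min_af_a$,
\[
\sum_ap_a(f_a-f_{a^\star})\le\Big(\frac\lambda\eta-1\Big)f_{a^\star}(1-f_{a^\star})+\frac1\eta\sum_ap_a\,\kl{f_a}{y_a}.
\]
\end{theorem}

The proof uses the tilted prediction $z_a:=y_ae^\eta/(1-y_a+y_ae^\eta)$. Since $z_a=y_ae^{\eta-\eta h_a}$ and $1-z_a=(1-y_a)e^{-\eta h_a}$, we have
\begin{equation}\label{eq:tilt}
\eta f_a-\kl{f_a}{y_a}=\eta h_a-\kl{f_a}{z_a},\qquad e^{-\eta h_a}=1-\eps z_a .
\end{equation}
Thus the learner's loss, less the estimation penalty, is the known quantity $\sum_ap_ah_a$ minus a nonnegative remainder. The allocation \eqref{eq:igw} makes this remainder large enough whenever some action has mean below the baseline $m$.

No other allocation leads to better constants. Suppose one bounds the left-hand side of Theorem~\ref{thm:round} by $c_1f_{a^\star}+c_2\sum_ap_a\kl{f_a}{y_a}$ with $c_1,c_2\ge0$. It then has regret at most $c_1L+c_2\ln N$ on finite classes. Theorem~\ref{thm:lower} and the homogeneity of $\Psi_A$ force $c_1L+c_2R\ge\Psi_A(L,R)$ for all $L,R>0$.

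\subsection{The Lower Bound: Splitting the Posterior}

The hard instance has one safe action with a very small mean loss. Each of the other $A-1$ actions has mean zero under about an $\eps$ fraction of the posterior on $\cF$, and a much larger mean otherwise. The adversary rebuilds this configuration in every round. The means are chosen so that, whichever action is played, the information gained about $f^\star$ is at most about
\[
\eta\cdot(\text{learner's expected loss})-\lambda\cdot(\text{optimal expected loss}).
\]
The game continues until nearly all $\ln N$ nats have been collected. A duality argument then selects the value of $\lambda$ that is hardest for a given learner.

\section{Examples}\label{sec:examples}

\begin{example}[Contexts near both ends of the loss range]\label{ex:mixed}
Suppose $f_t^\star=T^{-1/2}$ in half of the rounds and $f_t^\star=1-T^{-1/2}$ in the rest. The optimal policy has expected loss $T/2$ and expected reward $T/2$. The small-loss and small-reward bounds of \citet{fk} are therefore both of order $T^{1/2}\sqrt{AR}+AR$. Here $V_T^\star\le\sqrt T$, so \alg{} has regret at most $2T^{1/4}\sqrt{AR}+AR$.
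\end{example}

\begin{example}[Logistic models]
Let $\cF=\{\sigma(\langle w,\varphi(x,a)\rangle):w\in\mathbb R^d,\ \|w\|_2\le\Lambda\}$, where $\sigma$ is the logistic function and $\|\varphi\|_2\le1$. The oracle of \citet{logistic} has $R=O(d\ln(e+\Lambda T))$. Since $v\circ\sigma=\sigma'$, the quantity $V_T^\star$ is the sum of the slopes of the link at the optimal actions. The regret is $\widetilde O(\sqrt{AdV^\star}+Ad)$, with only logarithmic dependence on $\Lambda$.
\end{example}

\section{Related Work}\label{sec:related}

\paragraph{First-order contextual bandits.}
The closest work is \citet{fk}. The log loss oracle and the idea of scaling exploration with the predicted loss are theirs. Inverse gap weighting is due to \citet{abe} and \citet{fr}, and \citet{logbarrier} normalize it by solving a scalar equation. \citet{wang} give a distributional version of \textsf{FastCB}. \citet{yin} extend it to smoothed and combinatorial actions and to unknown $L^\star$. For finite action sets their bound has the order of \eqref{eq:old}. \citet{marinov} obtains first-order regret, up to logarithmic factors, from a classification oracle for agnostic i.i.d.\ data. Our results do not cover these large action spaces or that oracle.

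\paragraph{Adversarial losses.}
The algorithm of Section~\ref{sec:warm} is a variant of \textsf{Exp4} \citep{auer}. Dropping actions of small weight goes back to \citet{allenberg}. \citet{myga} combine truncation with auxiliary experts to get expected regret $O(\sqrt{AL^\star\ln(NT)}+A\ln(NT))$, and \citet{marinov} uses a smooth version of truncation. Our weight update is in the spirit of the biased estimators of \citet{audibert} and \citet{neu}.

\paragraph{Exact constants and lower bounds.}
With full information, \citet{freund} prove the bound $\sqrt{2L^\star\ln N}+\ln N$, and \citet{vovk} characterizes the achievable guarantees that are linear in $L^\star$ and $\ln N$. For realizable contextual bandits, the lower bounds of \citet{agarwal12} and \citet{yin} lose a logarithmic factor in the effective number of actions. \citet{chase} use an adaptive adversary to settle the order of the worst-case regret with expert advice. Charging regret to information gain is the method of \citet{russo}, applied to first-order upper bounds by \citet{sellke}. We use it in the reverse direction. Splitting a posterior into parts of prescribed mass is familiar from coding with feedback \citep{horstein}.

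\paragraph{Variance-dependent bounds.}
For logistic bandits, \citet{abeille} show that the slope of the link at the optimal action governs regret. Theorem~\ref{thm:main} gives an upper bound of this kind for any class with a log loss oracle. For non-binary losses, $V_T^\star$ only bounds the true variance from above. \citet{jia} show that bounds in terms of the true variance must in general depend on the eluder dimension.

\section{Discussion}

A reduction to log loss regression attains the minimax first-order regret with the exact constant, and this constant is the same with or without realizability. It remains open whether the constant drops for i.i.d.\ contexts, and what the exact price of not knowing $V^\star$ is. We have run no experiments, so we do not know how much of the improvement appears in practice.

\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{abe} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
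\bibitem[Abeille et~al.(2021)]{abeille} M. Abeille, L. Faury, and C. Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.
\bibitem[Agarwal et~al.(2012)]{agarwal12} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. \emph{AISTATS}, 2012.
\bibitem[Agarwal et~al.(2017)]{open} A. Agarwal, A. Krishnamurthy, J. Langford, H. Luo, and R. Schapire. Open problem: First-order regret bounds for contextual bandits. \emph{COLT}, 2017.
\bibitem[Allenberg et~al.(2006)]{allenberg} C. Allenberg, P. Auer, L. Gy\"orfi, and G. Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. \emph{ALT}, 2006.
\bibitem[Allen-Zhu et~al.(2018)]{myga} Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. \emph{ICML}, 2018.
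\bibitem[Audibert and Bubeck(2010)]{audibert} J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 2010.
\bibitem[Auer et~al.(2002)]{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Bubeck and Sellke(2020)]{sellke} S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. \emph{ALT}, 2020.
\bibitem[Chase et~al.(2025)]{chase} Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
\bibitem[Foster and Krishnamurthy(2021)]{fk} D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. \emph{NeurIPS}, 2021. arXiv:2107.02237.
\bibitem[Foster and Rakhlin(2020)]{fr} D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
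\bibitem[Foster et~al.(2018)]{logistic} D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. \emph{COLT}, 2018.
\bibitem[Foster et~al.(2020)]{logbarrier} D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem[Freund and Schapire(1997)]{freund} Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 1997.
\bibitem[Horstein(1963)]{horstein} M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 1963.
\bibitem[Jia et~al.(2024)]{jia} Z. Jia, J. Qian, A. Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? arXiv:2410.12713.
\bibitem[Marinov(2026)]{marinov} T. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.
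\bibitem[Neu(2015)]{neu} G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem[Russo and Van~Roy(2016)]{russo} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem[Vovk(1998)]{vovk} V. Vovk. A game of prediction with expert advice. \emph{JCSS}, 1998.
\bibitem[Wang et~al.(2023)]{wang} K. Wang, K. Zhou, R. Wu, N. Kallus, and W. Sun. The benefits of being distributional: Small-loss bounds for reinforcement learning. \emph{NeurIPS}, 2023.
\bibitem[Yin et~al.(2026)]{yin} M. Yin, H. Qin, and C. Zhang. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157.
\end{thebibliography}

\appendix

\section{Proofs for the Upper Bounds (Sections~\ref{sec:main} and~\ref{sec:overview})}

\subsection{Preliminaries}
We use the function
\[
B(x):=\frac x{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2\quad(x>0),\qquad B(0):=1 .
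\]
It is convex, because $(t\coth t)''=2(t\coth t-1)/\sinh^2t\ge0$. Its derivative tends to $1/2$ at zero and to $1$ at infinity. Together with $t\coth t\le1+t^2/3$, this gives
\begin{equation}\label{eq:B}
\tfrac12\le B'(x)\le1,\qquad B(x)\le1+\tfrac x2+\tfrac{x^2}{12}.
\end{equation}
From \eqref{eq:params}, $B(\eta)=\eta/\eps$ and $\kappa-\rho=B(\lambda)/B(\eta)-1$.

Let $K:=1/\eta-1/\lambda$, so that
\begin{equation}\label{eq:K}
\frac\lambda\eta-1=K\lambda,\qquad\frac1\eta=K+\frac1\lambda .
\end{equation}
The function $b(x):=(B(x)-1)/x$ is nondecreasing with values in $[1/2,1]$. Equation \eqref{eq:curve} reads $B(\eta)/\eta-B(\lambda)/\lambda=A-1$, that is, $K=A-1+b(\lambda)-b(\eta)$. By \eqref{eq:B},
\begin{equation}\label{eq:Kbound}
A-1\le K\le A-1+\min\{1/2,\ \lambda/12\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
By \eqref{eq:K}, the objective defining $\Psi_A$ equals $K\lambda V+R/\lambda+KR$. It is continuous in $\lambda$ and diverges at $0$ and $\infty$, so it has a minimum. The lower bound follows from $K\ge A-1$ and AM-GM. At $\lambda=\sqrt{R/((A-1)V)}$, \eqref{eq:Kbound} bounds the objective by
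\[
2\sqrt{(A-1)VR}+\frac{\lambda^2V}{12}+\Big(A-\frac12\Big)R,
\]
and $\lambda^2V\le R$. The last claim holds because $\eta$ increases to $\ln\frac A{A-1}$ as $\lambda\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Define
\begin{gather*}
r_t:=\sum_ap_{t,a}\big(f^\star(x_t,a)-f_t^\star\big),\qquad
k_t:=\sum_ap_{t,a}\,\kl{f^\star(x_t,a)}{\hat y_t(x_t,a)},\\
Z_t:=\ell_{\log}\big(\hat y_t(x_t,a_t),\ell_t(a_t)\big)-\ell_{\log}\big(f^\star(x_t,a_t),\ell_t(a_t)\big).
\end{gather*}
The log loss is nonnegative and affine in its label. By realizability, the log loss of $f^\star$ has expectation at most $\ln2$ per round. Assumption~\ref{ass:oracle} then shows that each $Z_t$ is integrable and that $\sum_tZ_t\le R$. Realizability also gives $\E[Z_t\mid\cH_t]=k_t$ and $\E[\Reg]=\E\sum_tr_t$. In particular, $\E\sum_tk_t\le R$.

Theorem~\ref{thm:round} gives $r_t\le(\lambda/\eta-1)v(f_t^\star)+k_t/\eta$. Summing and taking expectations proves \eqref{eq:linear}. The remaining claim follows from Proposition~\ref{prop:psi}. \qed

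\subsection{Proof of Theorem~\ref{thm:round}}
We need two lemmas, which are proved after the theorem.

\begin{lemma}\label{lem:root}
If $0<\min_ay_a<1$, there is a unique $m\in(0,1)$ for which \eqref{eq:igw} defines a probability vector.
\end{lemma}

\begin{lemma}\label{lem:scalar}
Let $m\in(0,1)$ and $\theta:=(1-m)\lambda+m\eta$. For $s>0$, put
\[
\phi(s):=\frac{1-e^{-ms}}{1-e^{-s}},\qquad H(s):=-\frac1\eta\ln\big(1-\eps\phi(s)\big).
\]
Then $H(\theta/q)\le m+v(m)(\kappa/q-\rho)$ for every $q\in(0,1]$.
\end{lemma}

We may assume that the right-hand side in Theorem~\ref{thm:round} is finite. If $\min_ay_a=0$, then $f$ vanishes on the support of $p$. If $\min_ay_a=1$, then $f\equiv1$. In both cases the left-hand side is zero.

Otherwise, let $m$ be as in Lemma~\ref{lem:root}, and let $\theta,\phi,H$ be as in Lemma~\ref{lem:scalar}. Define
\[
g(u):=\eta u+(\lambda-\eta)v(u),\qquad X:=\sum_ap_a\big(\eta f_a-\kl{f_a}{y_a}\big).
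\]
We must show that $X\le g(f_{a^\star})$. The function $g$ is concave, with $g(0)=0$, $g(m)=\theta m$ and $g(1)=\eta$.

Rearranging \eqref{eq:igw} gives
\begin{equation}\label{eq:h}
h_a=m+v(m)(\kappa/p_a-\rho).
\end{equation}
Hence $\sum_ap_ah_a=m+(A\kappa-\rho)v(m)=g(m)/\eta$ by \eqref{eq:ids}. The first identity in \eqref{eq:tilt} now yields
\begin{equation}\label{eq:X}
X=g(m)-\sum_ap_a\,\kl{f_a}{z_a}.
\end{equation}

\paragraph{Case 1: $f_{a^\star}\ge m$.}
We have $X\le g(m)$ by \eqref{eq:X}, and $X\le\eta=g(1)$ by definition. Concavity gives $X\le g(f_{a^\star})$.

\paragraph{Case 2: $f_{a^\star}<m$.}
Let $s:=\theta/p_{a^\star}$. Lemma~\ref{lem:scalar} and \eqref{eq:h} give $H(s)\le h_{a^\star}$. By the second identity in \eqref{eq:tilt}, this means $\phi(s)\le z_{a^\star}$. The variational formula for the KL divergence then gives
\[
\kl{f_{a^\star}}{z_{a^\star}}\ge-sf_{a^\star}-\ln\big(1-z_{a^\star}(1-e^{-s})\big)\ge s(m-f_{a^\star}).
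\]
Keeping only the term $a=a^\star$ in \eqref{eq:X}, we get $X\le\theta m-\theta(m-f_{a^\star})=\theta f_{a^\star}$. This is at most $g(f_{a^\star})$, because $g$ lies above its chord on $[0,m]$. \qed

\medskip
The argument tolerates an inexact root. Suppose the numbers in \eqref{eq:igw} are positive with sum $S\le1$, and we play $p/S$. This only increases each probability, and it raises $\sum_ap_ah_a$ above $g(m)/\eta$ by $A\kappa v(m)(1/S-1)$. Theorem~\ref{thm:round} then holds with that additive error.

\subsubsection{Proofs for Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
We have $p_a=\kappa/D_a(m)$, where
\[
D_a(m):=\rho+\frac{h_a}m-\frac{1-h_a}{1-m}.
\]
Since $h_a\in(0,1]$, each $D_a$ is continuous, strictly decreasing, and tends to $+\infty$ as $m\downarrow0$. The smallest of them belongs to a minimizer of $h$. That minimizer has $h_a<1$, so its $D_a$ has a zero $m_0\in(0,1)$. All $p_a$ are positive exactly when $m<m_0$. On $(0,m_0)$, their sum increases strictly and continuously from $0$ to $\infty$.
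\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
We first treat $q=1$. Since $\theta\ge\eta$, the number $r:=\eps/(1-e^{-\theta})$ lies in $(0,1]$. Convexity of the exponential gives $1-\eps\phi(\theta)=1-r+re^{-m\theta}\ge e^{-rm\theta}$. Using the convexity of $B$,
\[
H(\theta)\le\frac{rm\theta}\eta=m\frac{B(\theta)}{B(\eta)}\le m\,\frac{(1-m)B(\lambda)+mB(\eta)}{B(\eta)}=m+v(m)(\kappa-\rho).
\]

Next we bound $H'$. We have $0<\phi<1$ and $1-\phi(s)=(e^{(1-m)s}-1)/(e^s-1)$. Logarithmic differentiation and \eqref{eq:B} give
\[
\frac{\phi'}\phi=1-m-\frac{B(s)-B(ms)}s\le\frac{1-m}2,\qquad
\frac{\phi'}{1-\phi}=\frac{B(s)-B((1-m)s)}s\le m .
\]
Average the two resulting bounds on $\phi'$ with weights $m$ and $1-m$. This gives $\phi'\le v(m)(1-\phi/2)\le v(m)(1-\eps\phi)$, since $\eps\le1/2$. Therefore $H'\le\eps v(m)/\eta$. As $\theta\le\lambda$,
\[
H(\theta/q)\le H(\theta)+\kappa v(m)(1/q-1)\le m+v(m)(\kappa/q-\rho).\qedhere
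\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agnostic}}
Let $w_t(\pi)$ be the weight of $\pi$ before round $t$, and let $\Phi_t$ be the total weight. The normalizer of $p_t$ is at least $\sum_a(q_{t,a}-\eps)=1-A\eps=\eps/(e^\lambda-1)>0$.

Fix an action $a$ with $p:=p_{t,a}>0$. Write $q:=q_{t,a}$, $\ell:=\ell_t(a)$ and $r:=p/(p+e^\lambda-1)$. The bound on the normalizer gives $q\ge\eps+p\eps/(e^\lambda-1)$, which is equivalent to $q(1-r)\ge\eps$. If $a$ is played, concavity of $u\mapsto u^\ell$ gives
\[
\Phi_{t+1}/\Phi_t=1-q+qr^\ell\le(1-q+qr)^\ell\le(1-\eps)^\ell=e^{-\eta\ell}.
\]
Thus $w_{T+1}(\pi)\le\Phi_{T+1}\le Ne^{-\eta L_T}$ on every path.

If $\pi(x_t)=a$, the same concavity gives
\[
\E\Big[\frac{w_t(\pi)}{w_{t+1}(\pi)}\ \Big|\ \cH_t,\ell_1,\dots,\ell_t\Big]=1-p+pr^{-\ell}\le(1-p+p/r)^\ell=e^{\lambda\ell}.
\]
If $\pi(x_t)$ has probability zero, the ratio is $1$ and the bound still holds. Hence $\E[e^{-\lambda L_T(\pi)}/w_{T+1}(\pi)]\le1$. Combining the two estimates proves the moment bound. The other claims follow from Markov's and Jensen's inequalities. \qed

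\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

Label the actions $0,\dots,A-1$. Contexts are tables $x\in[0,1]^{N\times A}$, and $\cF=\{f_1,\dots,f_N\}$ with $f_j(x,a):=x_{j,a}$. A \emph{$j$-environment} is one that satisfies Assumption~\ref{ass:real} with $f^\star=f_j$. The theorem follows from the next lemma.

\begin{lemma}\label{lem:info}
Let $\lambda>0$, $\xi\in(0,1]$ and $T\ge2^{10}\ln N/(\xi^3\eta^2)$, and let $S\subseteq[N]$ be nonempty. There are $j$-environments, one for each $j\in S$, such that every learner satisfies
\[
\frac1{|S|}\sum_{j\in S}\E_j\big[(1+\xi)\eta L_T-\lambda L_T^\star\big]\ge\ln\frac{|S|\,\xi\eta}{16e}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a learner and let $G$ be the supremum in the theorem. The environment that always shows the zero table has no loss, so $G\ge0$. We may assume $G\le\Psi_A(L,\ln N)$. Proposition~\ref{prop:psi} then gives $G\le L+2A\ln N$, so $L+G+2\le W$.

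\paragraph{A multiplier for each function.}
For $l\ge0$, let $G_j(l)$ be the supremum of the expected regret over $j$-environments with $\E L_T^\star\le l$. This function is finite, nonnegative and nondecreasing, and $G_j(L)\le G$. It is concave, because a coin toss between two $j$-environments is a $j$-environment. Let $\mu_j\ge0$ be a supergradient at $L$. Every $j$-environment then satisfies
\[
\E[\Reg]\le G+\mu_j(\E L_T^\star-L).
\]
Applying this to the zero environment gives $\mu_jL\le G$.

\paragraph{A common multiplier.}
The integers $\lceil\mu_jL\rceil$ take at most $G+2\le W$ values. So they share a value $\mu L$ on a set $S$ with $|S|\ge N/W$. For $j\in S$ we have $\mu_j\le\mu$ and $\mu_jL\ge\mu L-1$. Hence every $j$-environment with $j\in S$ satisfies
\begin{equation}\label{eq:dual}
\E\big[L_T-(1+\mu)L_T^\star\big]\le G+1-\mu L .
\end{equation}

\paragraph{Applying the lemma.}
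Set $\xi:=1/W$. By \eqref{eq:K}, \eqref{eq:Kbound} and continuity, some $\lambda>0$ has $\lambda/\eta=(1+\xi)(1+\mu)$. For this choice $K\lambda\ge\xi$, so $1/\eta=K+1/\lambda\le A+AW\le2AW$. The horizon therefore meets the condition of Lemma~\ref{lem:info}. Since $32e<100$, the right-hand side of that lemma is at least $R_0:=\ln(N/(100AW^3))$. Comparing with \eqref{eq:dual} gives $R_0\le(1+\xi)\eta(G+1-\mu L)$. This rearranges to
\[
(1+\xi)(G+1+L)\ge\frac{\lambda L+R_0}\eta\ge L+\Psi_A(L,R_0).
\]
Finally $\xi(G+1+L)\le1$, so $G\ge\Psi_A(L,R_0)-2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Set
\[
\delta:=\frac{\xi\eta}{16},\qquad\beta:=\frac\xi8,\qquad\alpha:=\delta\beta,\qquad\zeta:=\frac{\xi\eta\alpha}8=\frac{\xi^3\eta^2}{2^{10}}.
\]
Since $\eps<1/2$, we have $\eta<\ln2$, $\delta<1/16$ and $1-\eps-\delta\ge1/4$. By assumption, $\zeta T\ge\ln N$.

\paragraph{Construction.}
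Let $J$ be uniform on $S$, and let $f^\star=f_J$. The environment keeps a record of the contexts, actions, observed losses, and outcomes of the tests described next. Let $w$ be the posterior of $J$ given the record.

Before each round, as long as some index has $w_j>\delta$, the environment \emph{tests} whether $J=j$ for the first such index and updates $w$. If a test succeeds, testing ends and all remaining contexts are the zero table. Otherwise the tests end with $\max_jw_j\le\delta$, and we call the round \emph{active}.

In an active round, fill sets $S_1,\dots,S_{A-1}$ in turn. Add unused indices in increasing order until the current set has mass at least $\eps$ or no index remains. Put the remaining indices of $[N]$ in $S_0$. By \eqref{eq:ids}, the masses $q_i:=w(S_i)$ satisfy
\begin{equation}\label{eq:masses}
q_a\le\eps+\delta\quad(a\ge1),\qquad q_0\le1-(A-1)\eps=\frac\eps{1-e^{-\lambda}}.
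\end{equation}
The context is the table
\[
x_{j,0}:=\begin{cases}\alpha e^{-\lambda}&j\in S_0,\\ \alpha&j\notin S_0,\end{cases}
\qquad
x_{j,a}:=\begin{cases}0&j\in S_a,\\ \beta&j\notin S_a\end{cases}\quad(a\ge1).
\]
In every round the losses are independent Bernoulli variables with means $x_{J,a}$.

Contexts are determined by the record, and actions by the record and the learner's private randomness. So $w$ changes only through tests and observed losses, by Bayes updates that do not depend on the learner. Conditioning on $J=j$ gives the required $j$-environment. For the analysis, we fix the learner's randomness.

\paragraph{Information in one round.}
Condition on the record in an active round. Let $y_a:=\sum_jw_jx_{j,a}$ be the expected loss of action $a$. The expected optimal loss is $y^\star:=q_0\alpha e^{-\lambda}$. Playing $a$ lowers the entropy of $w$ in expectation by $I_a:=\sum_jw_j\kl{x_{j,a}}{y_a}$. We claim that
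\begin{equation}\label{eq:price}
I_a+\zeta\le(1+\xi)\eta y_a-\lambda y^\star\qquad\text{for every action }a.
\end{equation}

For $f\in[0,\beta]$ and $y\in(0,\beta]$,
\[
\kl fy=\int_y^f\frac{f-u}{u(1-u)}\,du\le\frac{f\ln(f/y)-f+y}{1-\beta}.
\]
Hence $I_a\le P_a/(1-\beta)$, where $P_a:=\sum_jw_jx_{j,a}\ln(x_{j,a}/y_a)$.

For $a=0$, \eqref{eq:masses} gives $y_0=\alpha(1-q_0(1-e^{-\lambda}))\ge\alpha e^{-\eta}\ge\alpha/2$. Therefore
\[
P_0+\lambda y^\star=y_0\ln(\alpha/y_0)\le\eta y_0 .
\]
For $a\ge1$, we have $y_a=\beta(1-q_a)\ge\beta/4\ge\alpha/2$, and
\[
P_a=y_a\ln\frac1{1-q_a}\le y_a\Big(\eta+\frac\delta{1-\eps-\delta}\Big)\le(\eta+4\delta)y_a,
\qquad\lambda y^\star\le\alpha\le4\delta y_a .
\]
In both cases $P_a+\lambda y^\star\le(1+\xi/2)\eta y_a$. Since $(1+\xi/2)/(1-\beta)\le1+3\xi/4$, we obtain $I_a+\lambda y^\star\le(1+3\xi/4)\eta y_a$. Adding $\zeta\le\xi\eta y_a/4$ proves \eqref{eq:price}.

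\paragraph{Total information.}
The entropy of $w$ starts at $\ln|S|$. A test of an index of weight $u>\delta$ lowers it in expectation by the binary entropy of $u$, which is at most $u\ln(e/u)\le u\ln(e/\delta)$. That test succeeds with conditional probability $u$, and at most one test ever succeeds. So all tests together remove at most $\ln(e/\delta)$ entropy in expectation.

Let $\tau$ be the number of active rounds. If a test succeeded, the final entropy is zero. Otherwise $\tau=T$, and the final entropy is at most $\ln N\le\zeta T$. In both cases it is at most $\zeta\tau$. Summing the expected decreases in entropy and using \eqref{eq:price},
\[
\ln|S|-\ln\frac e\delta\le\E\sum_{t\le\tau}(I_{a_t}+\zeta)\le\E\big[(1+\xi)\eta L_T-\lambda L_T^\star\big].
\]
The last step uses that all losses vanish in inactive rounds. Substituting $\delta=\xi\eta/16$ finishes the proof.
\end{proof}

\section{Extensions}\label{app:ext}
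\subsection{Unknown Variance}

\begin{proposition}
Suppose Assumptions~\ref{ass:real} and~\ref{ass:oracle} hold with $R\ge1$. Run Algorithm~\ref{alg:main} with $\lambda=1/\gamma_t$ in round $t$, where
\[
\gamma_t:=\Big(4A^2+\frac AR\sum_{s<t}u_s\Big)^{1/2},\qquad u_s:=\sum_ap_{s,a}\,v(\hat y_s(x_s,a)).
\]
Then $\E[\Reg]=O\big(\sqrt{AR\,\E[V_T^\star]}+AR\big)$, with an absolute constant.
\end{proposition}

\begin{proof}
We use $r_t,k_t,Z_t$ from Appendix~\ref{app:main}. Write $f=\sin^2\omega$ and $y=\sin^2\omega'$ with $\omega,\omega'\in[0,\pi/2]$. Then
\[
\big(\sqrt{v(f)}-\sqrt{v(y)}\big)^2\le\sin^2(\omega-\omega')\le-2\ln\cos(\omega-\omega')\le\kl fy .
\]
The last step is Jensen's inequality, since $\cos(\omega-\omega')=\sqrt{fy}+\sqrt{(1-f)(1-y)}$. As $v$ is $1$-Lipschitz, it follows that
\begin{equation}\label{eq:compare}
v(f_t^\star)\le2u_t+2k_t+r_t,\qquad u_t\le2\big(v(f_t^\star)+r_t+k_t\big).
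\end{equation}
Theorem~\ref{thm:round}, \eqref{eq:K} and \eqref{eq:Kbound} give $r_t\le Av(f_t^\star)/\gamma_t+(A+\gamma_t)k_t$. Insert the first bound in \eqref{eq:compare} and use $\gamma_t\ge2A$ to get
\[
r_t\le4Au_t/\gamma_t+4\gamma_tk_t .
\]
Let $\Gamma:=(\E\gamma_{T+1}^2)^{1/2}$. We have $Au_t=R(\gamma_{t+1}^2-\gamma_t^2)$ and $\gamma_{t+1}\le2\gamma_t$. Telescoping gives $\E\sum_tAu_t/\gamma_t\le3R\Gamma$.

For the second term, put $Y_t:=\sum_{s\le t}Z_s$ and $M:=\max_{0\le t\le T}(-Y_t)$. If the played action has mean $f$, prediction $y$ and loss $\ell$, weighted AM-GM gives
\[
e^{-Z_t}\le\ell\,\frac yf+(1-\ell)\frac{1-y}{1-f},
\]
where terms with zero coefficient are omitted. So $e^{-Y_t}$ is a supermartingale. Ville's inequality gives $\Pr(M>u)\le e^{-u}$, and hence $\E M^2\le2$. The $\gamma_t$ are bounded, predictable and nondecreasing, and $Y_T\le R$. Summation by parts and Cauchy--Schwarz therefore yield
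\[
\E\sum_t\gamma_tk_t=\E\sum_t\gamma_tZ_t\le\E[\gamma_T(R+M)]\le(R+\sqrt2)\Gamma .
\]
Thus $G:=\E[\Reg]\le22R\Gamma$. The second bound in \eqref{eq:compare} gives $R^2\Gamma^2\le4A^2R^2+2AR(\E V_T^\star+G+R)$. Solving the resulting quadratic inequality for $G$ proves the claim.
\end{proof}

\end{document}
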